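# A likelihood-ratio proof of Pollard's uniform limit theorem for unbounded classes of functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollard (1986) bounded $|P_nf-Pf|$, uniformly and almost surely, relative to $P_n|f|+P|f|+\gamma_n$. His theorem covers permissible classes whose envelope satisfies a moment condition and whose random $\mathcal L^1$ covering numbers satisfy a series condition. It is proved here under the same hypotheses, with smaller constants, by applying the Cauchy–Schwarz inequality to a likelihood ratio and its reciprocal. The proof needs no symmetrization inequality for probabilities, no Hoeffding inequality, and no measurable selection. The companion theorem for $\mathcal L^2$ weights, with a corrected constant, receives a short proof along more traditional lines.

*Keywords and phrases:* weighted empirical process; ratio limit theorem; random covering number; likelihood ratio; exchangeable pairs.

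## §1. Introduction

An empirical average should be especially accurate when the function being averaged is small. Ratio limit theorems make this principle uniform over a class of functions, as is needed in kernel smoothing. This paper gives a short proof of one such result, the main theorem (Theorem 2.1) of Pollard (1986), which extended an idea of Breiman et al. (1984) to unbounded classes.

Let $P_n$ be the empirical measure of the first $n$ terms of an independent sequence $\xi_1,\xi_2,\dots$ with common distribution $P$ on a space $\mathcal X$. Let $\mathcal F$ be a non-empty class of functions with envelope $F$, so that $|f|\le F$ for each member. For $p=1,2$, write $N_p(\delta,Q,\mathcal F)$ for the least number of closed $\mathcal L^p(Q)$ balls, centered in $\mathcal F$ and of radius $\delta(QF^p)^{1/p}$, whose union contains $\mathcal F$. The theorem turns a bound on $N_1(\cdot,P_n,\mathcal F)$, valid only with high probability, into an almost-sure rate of convergence.

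Pollard's proof first separates positive and negative parts, and truncates each observation at its own level. It brings in a second sample through Chebyshev's inequality and a symmetrization lemma, which rests on a cross-section theorem. It then carries a random weight through the insertion of random signs, the return to one sample, and the approximation by a finite class. It ends with Hoeffding's inequality. The streamlined treatments of bounded classes by Haussler (1992) and Györfi et al. (2002, Theorem 11.6) keep the same core. Related inequalities appear in Pollard (1995) and Bartlett and Lugosi (1999).

Symmetrization by Jensen's inequality is quicker. Liang, Rakhlin and Sridharan (2015) and Zhivotovskiy and Hanneke (2018) used it for processes with a penalty subtracted, a form that I also adopt. Portier (2026) used it for relative deviations over VC classes. But Jensen's inequality averages over every second sample, including those with huge covering numbers, about which Pollard's hypothesis says very little.

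The proof below keeps the second sample of Vapnik and Červonenkis (1971), together with Pollard's one-step approximation and his truncation level. The remaining work is done by the function

$$
L_u(x,y)=\prod_{i=1}^n\frac{2}{1+e^{u(y_i)-u(x_i)}},\qquad x,y\in\mathcal X^n. \tag{1.1}
$$

Its average over all interchanges of pairs $(x_i,y_i)$ is exactly one, which replaces Hoeffding's inequality. Its reciprocal can be integrated over $y$ explicitly. The Cauchy–Schwarz inequality therefore brings in a second sample restricted to any chosen event, which replaces the symmetrization lemma. The weight $P_n|f|+P|f|$ comes out of the same integral.

The function (1.1) is not new. It is the conditional likelihood ratio for matched pairs (Cox 1958). Such ratios serve as e-values for exchangeability in Saha and Ramdas (2023) and Koning (2023), and this very form appears in Ramdas (2026, Appendix A). Averaging a maximized likelihood is a device from universal coding (Shtarkov 1987). I know of no earlier use of (1.1) and its reciprocal for uniform limit theorems.

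Section 2 states the results and Section 3 proves them. The measurability condition, permissibility, is explained in Section 4.

## §2. Statement of the results

The numbering agrees with Pollard's. The only property required of $g^{-1}(n)$ is that it be a positive number with $g(t)\ge n$ for all $t>g^{-1}(n)$, so any of the usual conventions for the inverse will do.

**(2.1) Theorem.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be permissible classes with a common envelope $F$. Suppose that $Pg(F)<\infty$, where $g$ is non-negative and increasing, and $g(t)/t$ is increasing for $t>0$. Let $\varepsilon_n$ and $\gamma_n$ be positive numbers with*

$$
\sum_n\mathbb P\Big[1\wedge N_1(\varepsilon_n\gamma_n,P_n,\mathcal F_n)\exp\big(-n\varepsilon_n^2\gamma_n/g^{-1}(n)\big)\Big]<\infty .
$$

*Then almost surely, for all large $n$,*

$$
|P_nf-Pf|\le\varepsilon_n\big(P_n|f|+P|f|+8(1+PF)\gamma_n\big)\qquad\text{for every } f\in\mathcal F_n .
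$$

*In particular, with $C=8(1+PF)$,*

$$
\mathbb P\Big\{\sup_{\mathcal F_n}\frac{|P_nf-Pf|}{P_n|f|+P|f|+\gamma_n}>C\varepsilon_n\ \text{ infinitely often}\Big\}=0 .
$$

Pollard's assertion is the last display with the larger constant $8(1+3PF)$.

**(2.2) Corollary.** *Suppose in addition that the functions are non-negative and that $C\varepsilon_n\le1/4$ eventually. Then almost surely, for all large $n$, every $f\in\mathcal F_n$ with $P_nf+Pf\ge\gamma_n$ satisfies $|P_nf/Pf-1|\le8C\varepsilon_n$.*

For bounded classes the bound takes the place of $g^{-1}(n)$.

**(2.3) Corollary.** *Let $\mathcal F_n$ be permissible with constant envelope $\alpha_n>0$. Let $\varepsilon_n$ and $\gamma_n$ be positive numbers with*

$$
\sum_n\mathbb P\big[1\wedge N_1(\varepsilon_n\gamma_n/\alpha_n,P_n,\mathcal F_n)\exp(-n\varepsilon_n^2\gamma_n/\alpha_n)\big]<\infty .
$$

*Then almost surely, for all large $n$, every $f\in\mathcal F_n$ satisfies $|P_nf-Pf|\le\varepsilon_n(P_n|f|+P|f|+14\gamma_n)$.*

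The companion result for $\mathcal L^2$ weights plays no part in the proof of Theorem 2.1 and is included for completeness. Its proof avoids measurable selection but, like Pollard's, uses Hoeffding's inequality. Write $\rho(f)=(Pf^2)^{1/2}$ and $\rho_n(f)=(P_nf^2)^{1/2}$.

**(2.4) Theorem.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be permissible classes with a common envelope $F$ such that $\rho(F)<\infty$. Let $\varepsilon_n$ and $\gamma_n$ be positive numbers with*

$$
\sum_n\mathbb P\big[1\wedge N_2(\varepsilon_n\gamma_n,P_n,\mathcal F_n)\exp(-n\varepsilon_n^2)\big]<\infty .
$$

*Then almost surely, for all large $n$,*

$$
|P_nf-Pf|\le\varepsilon_n\big(3\rho_n(f)+4\rho(f)+5\rho(F)\gamma_n\big)\qquad\text{for every } f\in\mathcal F_n .
$$

This improves on the bound $9\varepsilon_n(\rho_n(f)+\rho(f)+\gamma_n\rho_n(F)+\gamma_n\rho(F))$ in Pollard's proof. His statement, in the copy available to me, multiplies $\varepsilon_n(\rho_n(f)+\rho(f)+\gamma_n)$ by a constant that tends to $1$ as $\rho(F)\to0$. That must be a misprint. Take $P$ uniform on $[0,1]$, $F\equiv c$, $\mathcal F_n=\{c1_S:\operatorname{card}S\le n\}$, $\varepsilon_n=0.9$ and $\gamma_n=1/n$. The series converges because $N_2\le2^n$. The choice $S=\{\xi_1,\dots,\xi_n\}$ then forces a constant of at least $10/9$ for every $c>0$.

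## §3. Proofs

Write $P^n$ for the product measure on $\mathcal X^n$, and $P_x$ for the empirical measure of a point $x\in\mathcal X^n$. A *swap* acts on $(x,y)\in\mathcal X^n\times\mathcal X^n$ by exchanging $x_i$ with $y_i$ for each $i$ in some subset of $\{1,\dots,n\}$. The $2^n$ swaps form a group that preserves $P^{2n}$. Let $A\Phi$ denote the average of a function $\Phi$ over this group. For measurable $\Phi\ge0$, a measurable set $D$, and $c\ge0$,

$$
A\Phi\le c\ \text{ on } D\qquad\text{implies}\qquad\int_D\Phi\,dP^{2n}\le c. \tag{3.1}
$$

Indeed, $1_D\Phi$ has the same integral as $A(1_D\Phi)$, which is zero on the orbits that miss $D$ and at most $c$ on the others.

**(3.2) Lemma.** *Let $\mathcal U$ be a permissible class with envelope $1$, and let $G\subseteq\mathcal X^n$ be measurable. Suppose that, for each $x\in G$, the class is a union of at most $M$ cells within each of which $\sum_i|u(x_i)-v(x_i)|\le r$. Put*

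$$
Z_u(x)=\frac n2\big(P_xu-Pu-P_xu^2-Pu^2\big),\qquad Z=\sup_{\mathcal U}Z_u .
$$

*Then*

$$
(P^nG)^2\int_Ge^{Z}\,dP^n\le M^2e^{2r}.
$$

**Proof.** Define $L_u$ by (1.1) and put $L=\sup_{\mathcal U}L_u$. Independence, followed by the inequalities $e^t\le1+t+t^2$ for $|t|\le1$ and $1+s\le e^s$, gives

$$
\int\frac{P^n(dy)}{L_u(x,y)}=\prod_{i=1}^ne^{-u(x_i)}\,\frac{e^{u(x_i)}+Pe^u}{2}\le e^{-Z_u(x)} .
$$

By the Cauchy–Schwarz inequality,

$$
(P^nG)^2\le\int_G\frac{P^n(dy)}{L_u(x,y)}\int_GL_u(x,y)\,P^n(dy)\le e^{-Z_u(x)}\int_GL(x,y)\,P^n(dy).
$$

Multiply by $e^{Z_u(x)}$, take the supremum over $u$, and integrate over $x\in G$:

$$
(P^nG)^2\int_Ge^Z\,dP^n\le\int_{G\times G}L\,dP^{2n}.
$$

By (3.1), it remains to show that $AL\le M^2e^{2r}$ at each $(x,y)\in G\times G$. Intersect the cells for $x$ with the cells for $y$. Choose one function $v$ from each non-empty intersection, at most $M^2$ functions in all. If $u$ lies in the same intersection as $v$, the sum of $|u-v|$ over all $2n$ points is at most $2r$, and no swap changes this sum. Since $\log(1+e^t)$ has Lipschitz constant $1$, it follows that $L\le e^{2r}\sum_vL_v$ on the whole orbit of $(x,y)$. Finally $AL_v=1$, because the two possible values of each factor, $2/(1+e^t)$ and $2/(1+e^{-t})$, average to one. $\square$

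**Proof of Theorem 2.1.** Suppress the subscript $n$ where convenient. Put $b=g^{-1}(n)$ and $\lambda=n\varepsilon^2\gamma/b$. If $b<s<F$ then $g(F)/F\ge g(s)/s\ge n/s$. Letting $s$ decrease to $b$ gives

$$
F1_{\{F>b\}}\le b\,g(F)/n. \tag{3.3}
$$

In particular $PF<\infty$. Put $K=PF+1/8$ and

$$
G_n=\{x\in\mathcal X^n: N_1(\varepsilon\gamma,P_x,\mathcal F_n)\le e^\lambda,\ P_xF\le K\}.
$$

The $n$th term of the series dominates both $e^{-\lambda_n}$ and $\mathbb P\{N_1>e^{\lambda_n}\}$. Hence $\sum_ne^{-\lambda_n}<\infty$. Also, by the Borel–Cantelli lemma and the strong law, almost surely $(\xi_1,\dots,\xi_n)\in G_n$ eventually. It follows that $P^nG_n\to1$.

The assertion is trivial when $\varepsilon_n\ge1$, so consider only those $n$ with $\varepsilon_n<1$. Write $\bar f=f1_{\{F\le b\}}$. Lemma 3.2 applies to the class of functions $u=\varepsilon\bar f/b$, and to the class of their negatives, with $G=G_n$, $M=e^\lambda$ and $r=(\varepsilon/b)\,2n\varepsilon\gamma K=2K\lambda$. For either class, Markov's inequality gives

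$$
P^n\{x\in G_n:Z(x)>(3+4K)\lambda\}\le e^{-\lambda}/(P^nG_n)^2,
$$

which is summable over large $n$. So almost surely, for all large $n$ and all $u$,

$$
|P_nu-Pu|\le P_nu^2+Pu^2+(6+8K)\lambda/n .
$$

Multiply by $b/\varepsilon$ and use $u^2\le\varepsilon^2|f|/b$ to get

$$
|P_n\bar f-P\bar f|\le\varepsilon\big(P_n|f|+P|f|+(6+8K)\gamma\big). \tag{3.4}
$$

By (3.3), replacing $\bar f$ by $f$ changes the left side by at most

$$
\frac bn\big(P_ng(F)+Pg(F)\big)=\frac{\varepsilon^2\gamma}{\lambda}\big(P_ng(F)+Pg(F)\big).
$$

Since $\lambda_n\to\infty$, the strong law makes this eventually less than $\varepsilon\gamma$, almost surely. The total coefficient of $\varepsilon\gamma$ is $7+8K=8(1+PF)$. $\square$

**Proof of Corollary 2.2.** For the functions in question, $\Delta=|P_nf-Pf|$ eventually satisfies

$$
\Delta\le2C\varepsilon(P_nf+Pf)\le4C\varepsilon Pf+\Delta/2 .
$$

Thus $\Delta\le8C\varepsilon Pf$. Since $P_nf+Pf>0$, this also forces $Pf>0$. $\square$

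**Proof of Corollary 2.3.** Take $b=\alpha_n$, so that $\bar f=f$, and $G_n=\{x:N_1(\varepsilon\gamma/\alpha_n,P_x,\mathcal F_n)\le e^\lambda\}$. The covering balls have radius $\varepsilon\gamma$, so the derivation of (3.4) holds with $K=1$. $\square$

**Proof of Theorem 2.4.** Put $\lambda=n\varepsilon^2$, $K=\frac54\rho(F)$, $\rho_x(f)=(P_xf^2)^{1/2}$, and

$$
G_n=\{x:N_2(\varepsilon\gamma,P_x,\mathcal F_n)\le e^\lambda,\ \rho_x(F)\le K\}.
$$

As before, $\sum_ne^{-\lambda_n}<\infty$, the sample almost surely lies in $G_n$ eventually, and $P^nG_n\to1$.

Give $\mathbb R^n$ the norm $\|d\|=(n^{-1}\sum_id_i^2)^{1/2}$, and let $d_f$ have coordinates $f(x_i)-f(y_i)$. Let $B$ be the set of $(x,y)$ for which

$$
|P_xf-P_yf|>\sqrt6\,\varepsilon\|d_f\|+4K\varepsilon\gamma\qquad\text{for some } f\in\mathcal F_n .
$$

At a point of $G_n\times G_n$, intersecting the two covers divides the vectors $d_f$ into at most $e^{2\lambda}$ sets of diameter at most $4K\varepsilon\gamma$. From the closure of each choose a vector $d$ of least norm. A swap multiplies the coordinates of every $d_f$ by signs $\sigma_i$. If it carries the point into $B$, then one of the chosen vectors satisfies $|n^{-1}\sum_i\sigma_id_i|>\sqrt6\,\varepsilon\|d\|$.

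Hoeffding's (1963) inequality says that $|n^{-1}\sum_i\sigma_id_i|>t\|d\|$ for at most a fraction $2e^{-nt^2/2}$ of all sign vectors. Hence $A1_B\le2e^{-\lambda}$ on $G_n\times G_n$, and (3.1) gives $P^{2n}(B\cap(G_n\times G_n))\le2e^{-\lambda}$.

By Markov's inequality, the set of $x\in G_n$ with $P^n\{y\in G_n:(x,y)\in B\}>1/4$ has probability at most $8e^{-\lambda}$. So almost surely, for large $n$ and $x=(\xi_1,\dots,\xi_n)$, the set $H=\{y:(x,y)\notin B\}$ has probability at least $1/2$. For any $f\in\mathcal F_n$, the function

$$
W(y)=|P_yf-Pf|+\sqrt6\,\varepsilon\rho_y(f)
$$

has $\mathcal L^2(P^n)$ norm at most $(\lambda^{-1/2}+\sqrt6)\varepsilon\rho(f)$. At some $y\in H$ it is at most $\sqrt2$ times its norm, and therefore at most $4\varepsilon\rho(f)$ once $\lambda\ge8$. For this $y$, since $\|d_f\|\le\rho_x(f)+\rho_y(f)$,

$$
|P_xf-Pf|\le\sqrt6\,\varepsilon\rho_x(f)+W(y)+4K\varepsilon\gamma\le\varepsilon\big(3\rho_x(f)+4\rho(f)+5\rho(F)\gamma\big).\qquad\square
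$$

## §4. Permissibility

A class is permissible if it can be written as $\{f(\cdot,t):t\in T\}$, with $f$ jointly measurable and $T$ a Souslin measurable space. Only one consequence is needed: if $\Psi(\omega,t)$ is jointly measurable, then $\sup_{t\in T}\Psi(\cdot,t)$ is measurable for the completion of any probability measure (Pollard 1984, Appendix C). For countable classes this is elementary.

Truncation and rescaling preserve permissibility, and integrals such as $Pu(\cdot,t)$ are measurable in $t$. Hence $Z$, $L$, the sections $L(x,\cdot)$, and the set $B$ with its sections are measurable for the completed product measures. All integrals in Section 3 refer to those completions. The cells and their representatives serve only to prove pointwise bounds on $AL$ and $A1_B$, so they need not be chosen measurably.

The series conditions treat the covering numbers as random variables. If they are not measurable, read the expectations as outer expectations on $\mathcal X^n$, and define $G_n$ with the least measurable majorant of the covering number. The proofs are otherwise unchanged.

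## References

Bartlett, P. and Lugosi, G. (1999). An inequality for uniform deviations of sample averages from their means. *Statistics and Probability Letters* 44, 55–62.

Breiman, L., Friedman, J.H., Olshen, R.A. and Stone, C.J. (1984). *Classification and Regression Trees.* Wadsworth, Belmont, California.

Cox, D.R. (1958). Two further applications of a model for binary regression. *Biometrika* 45, 562–565.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation* 100, 78–150.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Koning, N.W. (2023). Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.

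Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proceedings of the 28th Conference on Learning Theory.*

Pollard, D. (1984). *Convergence of Stochastic Processes.* Springer, New York.

Pollard, D. (1986). Rates of uniform almost-sure convergence for empirical processes indexed by unbounded classes of functions. Manuscript, Statistics Department, Yale University.

Pollard, D. (1995). Uniform ratio limit theorems for empirical processes. *Scandinavian Journal of Statistics* 22, 271–278.

Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.

Saha, A. and Ramdas, A. (2023). Testing exchangeability by pairwise betting. arXiv:2310.14293.

Shtarkov, Yu.M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23, 175–186.

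Vapnik, V.N. and Červonenkis, A.Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications* 16, 264–280.

Zhivotovskiy, N. and Hanneke, S. (2018). Localization of VC classes: beyond local Rademacher complexities. *Theoretical Computer Science* 742, 27–49.
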